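# FEATURE-WISE LIPSCHITZ APPROXIMATION BY TWO-POINT INTERPOLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature-wise Lipschitz Neural Networks (FLNN) are known to approximate every continuous function that obeys prescribed sensitivity bounds on a subset of its inputs. The existing proof uses component functions that the network can only approximate, so it needs an approximate product identity, the ReLU universal approximation theorem, and a four-layer clipping construction. We give a short, self-contained proof that needs none of these. At any two points, the target agrees with an admissible affine function of the controlled features alone or of the uncontrolled features alone. Compactness turns these interpolants into a uniform min–max approximation, which an FLNN computes exactly. The argument proves the full theorem for the unmodified architecture and also covers zero and region-wise bounds.

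## 1 INTRODUCTION

Norm constraints on weights certify how strongly a neural network can react to its input. They can also exclude functions that meet the required bound, so each constrained architecture needs its own approximation theorem (Anil et al., 2019; Neumayer et al., 2023). The FLNN of Anonymous (2026) bounds the sensitivity to selected features and lets the others act through multiplicative gates. The main result of that work, its Theorem 2, is that FLNNs are dense among the continuous functions with the same bounds.

Most of the original proof is spent on a mismatch. Its components *add* a function of the controlled features to an arbitrary continuous function of the uncontrolled features, whereas the hidden layers *multiply* the two branches. Such components turn out to be unnecessary. For example, $f(x_1,x_2)=x_1\sqrt{x_2}$ on $[0,1]^2$ is 1-Lipschitz in $x_1$ and is not Lipschitz in $x_2$. At two points with different values of $x_2$, it agrees with an affine function of $x_2$ alone, whose slope is allowed to be large. At two points with the same value of $x_2$, it agrees with an affine function of $x_1$ alone, with slope in $[-1,1]$. For approximation by minima and maxima, agreement at pairs of points is enough.

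We therefore use only affine components that depend on one feature group. Up to a common shift, each is exactly the product of one controlled neuron and one gate, one of which is constant. Building the network then requires no error analysis.

## 2 LITERATURE REVIEW

Passing from two-point interpolation to uniform approximation by minima and maxima is the classical lattice step of the Stone–Weierstrass theorem (Kakutani, 1941; Stone, 1948). Anil et al. (2019) used it to prove that norm-constrained GroupSort networks approximate globally Lipschitz functions, and we follow their strategy. Min–max combinations of two-point affine interpolants also appear in Neumayer et al. (2023). Cohen et al. (2019) evaluate min–max expressions by sorting and selecting coordinates, and Tanielian et al. (2021) do so in logarithmic depth with groups of size two. We reuse these ideas and prove the cases we need.

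**Two Groups of Variables** Furuya et al. (2026) adapt the lattice argument to functions of two variables with a separate finite Lipschitz constant for each. In the FLNN setting, the target is merely continuous in the uncontrolled features, and these reach the GroupSort layers only through normalized gates. The only earlier proof we know for this setting is that of Anonymous (2026), which starts from a finite envelope of the type introduced by McShane (1934). Our contribution is the observation that one-group components suffice and that the gates realize them exactly. Table 1 shows what this removes.

Table 1: Ingredients of the two proofs.

| | Anonymous (2026) | This paper |
|---|---|---|
| Components | affine in one group plus continuous in the other | affine in one group |
| Errors to be controlled | three (envelope, product, ReLU) | one (min–max) |
| ReLU universal approximation theorem | used | not used |
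| Clipping network | used | not used |
| Hidden layers that prepare the components | four | one |
| Layer-wise Lipschitz analysis | used | not used |

## 3 PRELIMINARIES

**Problem Setup** Let $[n]=\{1,\dots,n\}$. An input $\mathbf x=(\mathbf x_S,\mathbf x_{\bar S})$ consists of controlled features $\mathbf x_S=(x_i)_{i=1}^{d_S}$ and uncontrolled features $\mathbf x_{\bar S}$. It ranges over a nonempty compact set

$$\mathcal X=\mathcal X_1\times\dots\times\mathcal X_{d_S}\times\mathcal X_{\bar S},\qquad \mathcal X_i\subseteq\mathbb R,\quad \mathcal X_{\bar S}\subseteq\mathbb R^{d_{\bar S}}.$$

Given bounds $L_i\ge0$, the class $\mathcal F_{\rm ctrl}$ consists of the functions $f:\mathcal X\to\mathbb R$ with

$$|f(\mathbf x+t\mathbf e_i)-f(\mathbf x)|\le L_i|t|\qquad\text{whenever } i\in[d_S]\text{ and }\mathbf x,\ \mathbf x+t\mathbf e_i\in\mathcal X. \tag{1}$$

Put $\Phi_S(\mathbf x_S)=(L_ix_i)_{i=1}^{d_S}$. Since $\mathcal X$ is a product, we can apply (1) to one coordinate after another. Thus every $f\in\mathcal F_{\rm ctrl}$ satisfies

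$$|f(\mathbf q)-f(\mathbf p)|\le\|\Phi_S(\mathbf q_S)-\Phi_S(\mathbf p_S)\|_1\qquad\text{for }\mathbf p,\mathbf q\in\mathcal X\text{ with }\mathbf p_{\bar S}=\mathbf q_{\bar S}. \tag{2}$$

**Network structure** We recall the architecture of Anonymous (2026). GroupSort splits a vector into adjacent pairs and replaces each pair $(a,b)$ by $(\min\{a,b\},\max\{a,b\})$. An FLNN of depth $k\ge2$ and common even width $m$ starts from $\mathbf z^1_{S,\rm in}=\Phi_S(\mathbf x_S)$ and $\mathbf z^0_{\bar S}=\mathbf x_{\bar S}$. For $l\in[k-1]$, it computes the following vectors in $\mathbb R^m$:

$$\mathbf z^l_S=\operatorname{GroupSort}(W^l_S\mathbf z^l_{S,\rm in}+\mathbf b^l_S),\qquad \mathbf z^l_{\bar S}=\operatorname{ReLU}(W^l_{\bar S}\mathbf z^{l-1}_{\bar S}+\mathbf b^l_{\bar S}),$$

$$\mathbf z^{l+1}_{S,\rm in}=\frac{\mathbf z^l_{\bar S}}{\max\{1,\|\mathbf z^l_{\bar S}\|_\infty\}}\odot\mathbf z^l_S. \tag{3}$$

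Here $\odot$ is the entrywise product, and we call its first factor the *gate*. The output is

$$\hat f_\theta(\mathbf x)=\big(W^k_S\mathbf z^k_{S,\rm in}+b^k_S\big)+\big(W^k_{\bar S}\mathbf z^{k-1}_{\bar S}+b^k_{\bar S}\big).$$

**Weight constraints** The entries of $W^1_S$ must lie in $[-1,1]$, and each row of $W^2_S,\dots,W^k_S$ must have $\ell_1$ norm at most one. All other parameters are free. The original work enforces these constraints by a rescaling that fixes every matrix already satisfying them, so we specify such matrices directly.

## 4 METHODOLOGY

We first introduce the components, then state the approximation theorem, and finally allow the bounds to vary along each feature.

### 4.1 Components with One Feature Group

Call a function on $\mathcal X$ *pure* if it has one of the forms

$$\underbrace{\mathbf w^\top\Phi_S(\mathbf x_S)+c\quad\text{with }\|\mathbf w\|_\infty\le1}_{\text{controlled type}},\qquad\qquad\underbrace{\mathbf v^\top\mathbf x_{\bar S}+c}_{\text{uncontrolled type}},$$

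where $\mathbf v$ and $c$ are unrestricted. Our approximants are

$$g=\min_{i\in[n]}\ \max_{j\in[n]}\ \ell_{ij},\qquad \ell_{ij}\text{ pure},\quad n=2^r,\quad r\in\{1,2,\dots\}. \tag{4}$$

### 4.2 Theoretical Guarantees

Two lemmas separate approximation from implementation. Both hold for any continuous map $\Phi_S$. Theorem 1 is proved in Appendix A.1 and the lemmas in Appendix A.2.

**Lemma 1 (Approximation by Pure Components).** *If $f^*\in C(\mathcal X)$ satisfies (2) and $\epsilon>0$, then some $g$ of the form (4) satisfies $\sup_{\mathcal X}|f^*-g|<\epsilon$.*

**Lemma 2 (Exact Realization).** *Every $g$ of the form (4) coincides on $\mathcal X$ with an FLNN of depth $2r+2$ and common width $2n^2$.*

Together they give Theorem 2 of Anonymous (2026), without its assumption that each $L_i$ is positive.

**Theorem 1 (Universality of FLNN).** *Let $\mathcal X$ be as in Section 3, let $f^*\in C(\mathcal X)\cap\mathcal F_{\rm ctrl}$, and let $\epsilon>0$. Some FLNN of finite depth and common finite even width satisfies*

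$$\hat f_\theta\in\mathcal F_{\rm ctrl},\qquad \sup_{\mathbf x\in\mathcal X}|f^*(\mathbf x)-\hat f_\theta(\mathbf x)|<\epsilon.$$

In the network we construct, the first gate is affine on $\mathcal X$, every later gate equals one, and the uncontrolled output is zero. Universality therefore does not depend on the nonlinearity of the uncontrolled branch.

### 4.3 Region-wise Extension

Anonymous (2026) also considers bounds that vary along each controlled feature. Let each $\mathcal X_i$ be a compact interval, let $L_i:\mathcal X_i\to[0,\infty)$ be integrable, and fix $\xi_i\in\mathcal X_i$. The input transformation becomes $\Phi_S(\mathbf x_S)=(\phi_i(x_i))_{i=1}^{d_S}$, where $\phi_i(x_i)=\int_{\xi_i}^{x_i}L_i(u)\,du$. Like the lemmas of that work, ours need only continuity of $\Phi_S$. This gives the next statement, proved in Appendix A.3.

**Corollary 1 (Region-wise Universality).** *With this transformation, Theorem 1 remains true when the right-hand side of (1) is replaced by $|\phi_i(x_i+t)-\phi_i(x_i)|$.*

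## 5 CONCLUSION

Two inputs either differ in an uncontrolled feature, where any slope is allowed, or share all uncontrolled features, in which case the sensitivity bounds apply. This dichotomy reduces the universality of FLNN to the classical lattice argument and an exact network construction. Like the original theorem, the result is qualitative and does not bound the network size in terms of $\epsilon$.

## A PROOFS

The proofs use only the definitions above and inequality (2).

### A.1 Proof of Theorem 1

*Proof.* The target satisfies (2), so Lemma 1 gives $g$ with $\sup_{\mathcal X}|f^*-g|<\epsilon$. Lemma 2 gives an FLNN equal to $g$ on $\mathcal X$.

When a controlled coordinate $x_i$ changes by $t$, each pure function changes by at most $L_i|t|$. A minimum or maximum changes by at most the largest change among its arguments. Hence $g\in\mathcal F_{\rm ctrl}$. □

### A.2 Proofs of Lemmas

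#### A.2.1 Proof of Lemma 1

*Proof.* **Step 1. Interpolation at two points.** For $\mathbf p,\mathbf q\in\mathcal X$, we find a pure function $\ell_{\mathbf p\mathbf q}$ that equals $f^*$ at both points. Put $\Delta=f^*(\mathbf q)-f^*(\mathbf p)$. If $p_s\ne q_s$ for some uncontrolled coordinate $s$, take

$$\ell_{\mathbf p\mathbf q}(\mathbf x)=f^*(\mathbf p)+\Delta\,\frac{x_s-p_s}{q_s-p_s}.$$

Otherwise, put $\mathbf u=\Phi_S(\mathbf q_S)-\Phi_S(\mathbf p_S)$. By (2), $\Delta=\lambda\|\mathbf u\|_1$ for some $\lambda\in[-1,1]$. Since $\operatorname{sign}(\mathbf u)^\top\mathbf u=\|\mathbf u\|_1$, we can take

$$\ell_{\mathbf p\mathbf q}(\mathbf x)=f^*(\mathbf p)+\lambda\operatorname{sign}(\mathbf u)^\top\big(\Phi_S(\mathbf x_S)-\Phi_S(\mathbf p_S)\big).$$

**Step 2. The classical lattice argument.** Fix $\mathbf p$. The open set $\{\ell_{\mathbf p\mathbf q}>f^*-\epsilon\}$ contains $\mathbf q$, so finitely many of these sets cover $\mathcal X$. The maximum $g_{\mathbf p}$ of the corresponding functions $\ell_{\mathbf p\mathbf q}$ satisfies

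$$g_{\mathbf p}>f^*-\epsilon\ \text{ on }\mathcal X,\qquad g_{\mathbf p}(\mathbf p)=f^*(\mathbf p).$$

The open set $\{g_{\mathbf p}<f^*+\epsilon\}$ contains $\mathbf p$, so finitely many of these sets also cover $\mathcal X$. The minimum $g$ of the corresponding functions $g_{\mathbf p}$ satisfies $|g-f^*|<\epsilon$ everywhere. The supremum is attained, so it is also less than $\epsilon$. Repeating terms in the maxima and in the minimum puts $g$ in the form (4). □

#### A.2.2 Proof of Lemma 2

*Proof.* **Step 1. The first layer computes the components.** Choose $B>0$ with $|\ell_{ij}|\le B$ on $\mathcal X$ for all $i,j$. Then $\ell_{ij}+B=\alpha_{ij}\beta_{ij}$, where

$$(\alpha_{ij},\beta_{ij})=\begin{cases}\big(1,\ \ell_{ij}+B\big)&\text{if }\ell_{ij}\text{ is of controlled type},\\[4pt] \big(\tfrac{\ell_{ij}+B}{2B},\ 2B\big)&\text{otherwise}.\end{cases}$$

In both cases $\alpha_{ij}$ is affine in $\mathbf x_{\bar S}$ with values in $[0,1]$, and $\beta_{ij}$ is affine in $\Phi_S(\mathbf x_S)$ with weights in $[-1,1]$.

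Let $m=2n^2$ and assign one adjacent pair of coordinates to each $(i,j)$, in lexicographic order. In the first layer, give both coordinates of that pair the uncontrolled pre-activation $\alpha_{ij}$ and the controlled pre-activation $\beta_{ij}$. GroupSort fixes equal pairs, while ReLU and the normalization in (3) fix vectors in $[0,1]^m$. Hence $\mathbf z^2_{S,\rm in}$ lists the $n^2$ values $\ell_{ij}+B$ in order, each twice.

**Step 2. The remaining layers take maxima and minima.** Give every later uncontrolled hidden neuron zero weights and bias one, so that all later gates equal one. Set the uncontrolled output and all later controlled hidden biases to zero. Define $m\times m$ matrices by

$$P_{\min}\mathbf z=(z_1,z_3,\dots,z_{m-1},0,\dots,0),\qquad P_{\max}\mathbf z=(z_2,z_4,\dots,z_m,0,\dots,0).$$

Their rows have $\ell_1$ norm at most one. If a vector begins with a list of even length, then GroupSort followed by $P_{\min}$ or $P_{\max}$ produces a vector that begins with the minima or maxima, respectively, of the adjacent pairs in that list.

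Take $W^2_S=P_{\min}$, which discards the duplicates. Take the next $r$ controlled matrices to be $P_{\max}$. These reduce the $i$-th block of $n=2^r$ values to $\max_j\ell_{ij}+B$. Take the final $r$ matrices to be $P_{\min}$, which reduce these $n$ maxima to $g+B$ in the first coordinate. The last matrix belongs to the output layer $k=2r+2$. Keeping only its first row and setting $b^k_S=-B$ gives $\hat f_\theta=g$ on $\mathcal X$. □

### A.3 Proof of Corollary 1

*Proof.* The new map $\Phi_S$ is continuous, and applying the new bounds one coordinate at a time again gives (2). Lemmas 1 and 2 therefore apply. When $x_i$ changes by $t$, each pure function changes by at most $|\phi_i(x_i+t)-\phi_i(x_i)|$. As in Appendix A.1, so does $g$. □
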